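# Stochastic cellular automata on spin glasses: vanishing pinning and the Little model

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing based on stochastic cellular automata (SCA) converges to the ground states of an Ising Hamiltonian when the pinning parameters exceed $\lambda/2$, where $\lambda$ is the largest eigenvalue of $-J$. We ask how much of this pinning is needed on random benchmark instances. For Gaussian and symmetric Bernoulli spin glasses, a vanishing fraction is enough: for every $c>0$, pinning $c\lambda$ gives convergence to the exact ground states, with probability tending to one as the system grows. We also show that the SCA has the same free energy as two coupled copies of the Sherrington–Kirkpatrick (SK) model. Without pinning, this confirms the predicted equivalence of the symmetric Little model and the SK model, and it determines the $\ell^\infty\to\ell^1$ norm of a Wigner matrix. The main step removes the non-convexity of the model, in finite volume, by the Gaussian correlation inequality. In contrast, $\lambda/2$ is asymptotically optimal under an antiferromagnetic bias.

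## 1 Introduction

Many hard optimization problems can be written as the search for a ground state of an Ising Hamiltonian, and several machines built for this search update all spins at once. Simultaneous updates may oscillate instead of settling, so each spin is tied to its previous value by a pinning term. Pinning slows the dynamics, and one would like to use as little of it as possible.

Let $V=\{1,\dots,N\}$ and let $J$ be a nonzero symmetric matrix with zero diagonal. For $\sigma\in\{-1,+1\}^V$, the Hamiltonian and the cavity fields are

$$H(\sigma)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y,\qquad \tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y. \tag{1.1}$$

The SCA [8, 9] with inverse temperature $\beta$ and pinning parameters $q_x\ge0$ has transition kernel

$$P_{\beta,\boldsymbol q}(\sigma,\tau)=\prod_{x\in V}\frac{e^{\frac\beta2(\tilde h_x(\sigma)+q_x\sigma_x)\tau_x}}{2\cosh\big(\frac\beta2(\tilde h_x(\sigma)+q_x\sigma_x)\big)}. \tag{1.2}$$

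For $\boldsymbol q=0$ it is the $\varepsilon$-SCA of [10] with $\varepsilon=1$.

Let $\lambda$ be the largest eigenvalue of $-J$. Building on a condition of Okuyama et al. [15], it was proved in [9] that logarithmic cooling leads to the ground states once the pinning exceeds $\lambda/2$. Fukushima-Kimura, Kamijima, Kawamura and Sakai [10] tested the choice $q_x=\lambda/2$ on spin glasses and max-cut problems, and suggested that smaller values could improve the algorithm. Fukushima-Kimura and Sakai [11] have since characterized when the zero-temperature SCA selects the ground states, refined the condition of [15], and found the exact threshold for the antiferromagnet on the complete graph.

In this paper we ask what fraction of $\lambda$ is needed on the random instances of [10]. We show that the fraction tends to $0$ for centred spin glasses (Theorem 2.6) and to $1/2$ for couplings of negative mean (Proposition 3.1).

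The centred case requires us to show that $\max_{\sigma,\tau}\sigma\cdot J\tau$ and $\max_\sigma\sigma\cdot J\sigma$ agree to leading order. The first maximum is the ground state problem of the *symmetric Little model*. Brunetti, Parisi and Ritort [3] predicted, on the basis of replica calculations and simulations, that the Little model has the thermodynamics of the SK model, both for symmetric and for asymmetric couplings. The obstacle to a proof is that its covariance is not a convex function of the overlaps.

The asymmetric model is the bipartite SK model, whose free energy was found by Chen, Issa and Mourrat [7]. The symmetric model lies outside their multi-species setting, because its covariance also involves overlaps between the two layers. For general non-convex vector spins, Ho [13] proved convergence of the free energy, and Chen, Ho and Issa [6] obtained a variational formula. To our knowledge, the limit for the symmetric Little model has not been identified with the SK value. We make this identification without those formulas, by comparing the model with a convex one up to an error that is bounded in $N$.

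## 2 Mathematical results

We first reduce the question to a static one. Write

$$B(\sigma,\tau)=\tfrac12\,\sigma\cdot J\tau,\qquad D=D_{\sigma,\tau}=\{x:\sigma_x\ne\tau_x\},\qquad M_k=\max_{|D_{\sigma,\tau}|=k}B(\sigma,\tau).$$

Thus $M_0=-\min H$ and $M_N=\max H$. Put $M=\max_kM_k$, and define the *critical pinning* by

$$q_c=\max_{1\le k\le N}\frac{M_k-M_0}{k}. \tag{2.1}$$

The following proposition is essentially known [9, 11]. We include the proof for completeness.

**Proposition 2.1 (Annealing threshold).** *Run the SCA from any initial state with $\beta_t=(\log t)/\Gamma$, where $\Gamma=\sum_x(q_x+\sum_y|J_{x,y}|)$.*

1. *If $\min_xq_x>q_c$, its law converges to the uniform distribution on the ground states.*
2. *If $\sum_{x\in D}q_x<B(\sigma,\tau)-M_0$ for some pair $(\sigma,\tau)$, the probability of being at a ground state tends to $0$. This happens in particular if $\max_xq_x<q_c$.*

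*Proof.* Let $\tilde H(\sigma,\tau)=-B(\sigma,\tau)+\sum_{x\in D}q_x$. This function is symmetric, and $P_{\beta,\boldsymbol q}(\sigma,\cdot)\propto e^{-\beta\tilde H(\sigma,\cdot)}$. The stationary law $\pi_\beta$ is therefore the first marginal of the probability measure proportional to $e^{-\beta\tilde H}$.

As $\beta\to\infty$, $\pi_\beta$ tends to the first marginal of the uniform law on $\arg\min\tilde H$, and $\partial_\beta\pi_\beta$ decays exponentially. Hence $e_t=\|\pi_{\beta_t}-\pi_{\beta_{t-1}}\|_{\rm TV}$ is summable. Every entry of $P_{\beta_t,\boldsymbol q}$ is at least $2^{-N}e^{-\beta_t\Gamma}=2^{-N}/t$. So the distance $d_t$ between the law at time $t$ and $\pi_{\beta_t}$ satisfies $d_t\le(1-1/t)(d_{t-1}+e_t)$, which gives $d_t\le t^{-1}(1+\sum_{s=2}^tse_s)\to0$.

In case 1, the minimizers of $\tilde H$ are the pairs $(\sigma,\sigma)$ with $\sigma$ a ground state. In case 2, $\min\tilde H<-M_0$. A ground state $\sigma$ has $\sigma_x\tilde h_x(\sigma)\ge0$ for all $x$, so for every $\tau$,

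$$\tilde H(\sigma,\tau)=-M_0+\sum_{x\in D}\big(\sigma_x\tilde h_x(\sigma)+q_x\big)\ge-M_0.$$

It therefore belongs to no minimizing pair. ∎

We shall use the coordinates $u=(\sigma+\tau)/2$ and $v=(\sigma-\tau)/2$. Each pair $(u_x,v_x)$ ranges over $\{(\pm1,0),(0,\pm1)\}$, the support of $v$ is $D$, and the symmetry of $J$ gives

$$B(\sigma,\tau)=B(u,u)-B(v,v). \tag{2.2}$$

Since $B(u,u)$ is affine in each coordinate of $u\in[-1,1]^V$, it is at most $M_0$. Hence

$$M_k-M_0\le\max\{-B(v,v):v\in\{0,\pm1\}^V,\ |v|^2=k\}. \tag{2.3}$$

The right-hand side is at most $\lambda k/2$, which recovers the known bound $q_c\le\lambda/2$.

To go further, we use three standard facts about Gaussian vectors.

- **Interpolation.** Let $(Y_i)$ be a countable centred Gaussian family whose covariance $C_\rho$ is bounded and affine in $\rho$. Let $w_i\ge0$ be summable and not all zero. Then
$$\frac{d}{d\rho}\,\mathbb E\log\sum_iw_ie^{Y_i}=\frac12\,\mathbb E\big\langle\dot C_\rho(i,i)-\dot C_\rho(i,j)\big\rangle, \tag{2.4}$$
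where $i,j$ are sampled independently with probabilities proportional to $w_ie^{Y_i}$.

- **Concentration.** If $L_0,\dots,L_N$ are $A$-Lipschitz functions of a standard Gaussian vector, then
$$\mathbb E\max_k|L_k-\mathbb EL_k|\le A\sqrt{2\log(2N+2)}. \tag{2.5}$$

- **The Gaussian correlation inequality** (Royen [17]). Every centred Gaussian measure $\gamma$ on $\mathbb R^n$ satisfies $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ for closed convex sets $K_i=-K_i$.

Let $(g_{xy},g'_{xy})_{x<y}$ be independent Gaussian pairs with standard marginals and correlation $\rho\in[-1,1]$. Set

$$X(u)=\frac1{\sqrt N}\sum_{x<y}g_{xy}u_xu_y,\qquad X'(v)=\frac1{\sqrt N}\sum_{x<y}g'_{xy}v_xv_y.$$

For $b>0$ and a function $w\ge0$ on the subsets of $V$, not identically zero, define

$$\varphi_w(\rho)=\mathbb E\log\sum_{\sigma,\tau}w(D)\,e^{2b(X(u)+X'(v))}. \tag{2.6}$$

Take $J=g$. At $\rho=-1$ the exponent is $2bB(\sigma,\tau)/\sqrt N$, which describes the SCA. At $\rho=1$ it is $-b(H(\sigma)+H(\tau))/\sqrt N$, which describes two copies of the SK model. The next theorem is the main step of the paper.

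**Theorem 2.2 (Decoupling).** *For all $N$, $b$ and $w$,*

$$\varphi_w(0)-b^2\le\varphi_w(-1)\le\varphi_w(0),\qquad \varphi_w(1)\le\varphi_w(0)+b^2.$$

*Proof.* The $\rho$-derivative of the covariance of the exponents at $(u,v)$ and $(\bar u,\bar v)$ is

$$\frac{2b^2}{N}\Big((u\cdot\bar v)^2+(v\cdot\bar u)^2-|D\triangle\bar D|\Big).$$

It vanishes when the two configurations coincide, and it is always at least $-2b^2$. By (2.4), $\varphi_w'\le b^2$. It remains to prove that $\varphi_w(-1)\le\varphi_w(0)$.

We decouple one vertex at a time. For $0\le n\le N$, let $\mathbb P_n$ be the following law. Different edges are independent. On edges that meet $\{1,\dots,n\}$, the variables $g_{xy}$ and $g'_{xy}$ are independent, and on all other edges $g'_{xy}=-g_{xy}$. Then $\mathbb P_0$ corresponds to $\rho=-1$ and $\mathbb P_N$ to $\rho=0$. Writing $Z$ for the sum in (2.6), it suffices to show that $\mathbb E_{n-1}\log Z\le\mathbb E_n\log Z$.

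Condition on the couplings of all edges that do not contain $n$. They have the same law under $\mathbb P_{n-1}$ and $\mathbb P_n$. The remaining variables form two rows, $G=(g_{ny})_{y\ne n}$ and $G'=(g'_{ny})_{y\ne n}$. Under both laws, these are jointly Gaussian and each is a standard Gaussian vector. Under $\mathbb P_n$ they are independent.

The terms of $Z$ with $n\notin D$ have $v_n=0$, so they do not involve $G'$. Changing the sign of $u_n$ does not change $D$. After summation over this sign, these terms form a non-negative combination of the functions $\cosh(2bN^{-1/2}\sum_{y\neq n}g_{ny}u_y)$. The terms with $n\in D$ behave in the same way, with $G'$ and $v$ in place of $G$ and $u$. Consequently,

$$Z=Z_1(G)+Z_2(G'),$$

where $Z_1$ and $Z_2$ are non-negative, even and convex.

For $s>0$, the superlevel sets of $e^{-sZ_1(G)}$ and $e^{-sZ_2(G')}$ are symmetric convex sets in the variables $(G,G')$. Integrating the Gaussian correlation inequality over the two levels gives, conditionally,

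$$\mathbb E_{n-1}e^{-sZ}\ge\mathbb Ee^{-sZ_1(G)}\;\mathbb Ee^{-sZ_2(G')}=\mathbb E_ne^{-sZ}.$$

Now use $\log Z=\int_0^\infty(e^{-s}-e^{-sZ})\,ds/s$. The integrand has constant sign in $s$ and $\log Z$ is integrable, so Fubini's theorem applies and yields $\mathbb E_{n-1}\log Z\le\mathbb E_n\log Z$. ∎

The decoupled model has a convex covariance, so Guerra's interpolation [12] applies to it. We recall what is needed. For $\zeta=(\zeta_1,\dots,\zeta_r)$ and a Lipschitz function $f$ of independent standard Gaussian vectors $z_1,\dots,z_r$, set

$$f_r=f,\qquad f_{l-1}=\zeta_l^{-1}\log\mathbb E_{z_l}e^{\zeta_lf_l},\qquad T_\zeta f=f_0.$$

For a sequence $(s_l)$, write $\Delta_ls=s_l-s_{l-1}$. The Parisi formula [18, 16] states that

$$F(b):=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{bX(\sigma)}=\inf_{r,\zeta,s}\mathcal P(\zeta,s),$$

where the infimum is over $0<\zeta_1<\dots<\zeta_r<1$ and $0=s_0\le\dots\le s_r=1$, and

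$$\mathcal P(\zeta,s)=T_\zeta\log2\cosh\Big(b\sum_lz_l\sqrt{\Delta_ls}\Big)-\frac{b^2}4\sum_l\zeta_l\Delta_l(s^2). \tag{2.7}$$

The Parisi constant is

$$P_*=\lim_{b\to\infty}\frac{F(b)}b=\lim_{N\to\infty}\frac1N\mathbb E\max_\sigma X(\sigma)\approx0.763.$$

We also use the Ruelle cascades [16, Section 2.3]. For $0<\zeta_1<\dots<\zeta_r<1$, there are random probability weights $(\omega_\alpha)_{\alpha\in\mathbb N^r}$ such that

$$\mathbb E\log\sum_\alpha\omega_\alpha e^{f(z_{\alpha|1},\dots,z_{\alpha|r})}=T_\zeta f. \tag{2.8}$$

Here $\alpha|l=(\alpha_1,\dots,\alpha_l)$, and the vectors attached to different nodes of the tree are independent standard Gaussians, independent of the weights.

**Theorem 2.3 (Parisi bound at every distance).** *For standard Gaussian couplings, every $N$, every $0\le k\le N$ and every $b>0$,*

$$\mathbb E\log\sum_{|D|=k}e^{2bB(\sigma,\tau)/\sqrt N}\le2NF(b),\qquad \mathbb EM_k\le P_*N^{3/2}.$$

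*Proof.* The second bound follows from the first by letting $b\to\infty$. By Theorem 2.2, it suffices to bound $\varphi_w(0)$ for $w=\mathbf 1\{|D|=k\}$. Exchanging $(u,X)$ and $(v,X')$ if necessary, we assume that $m=1-2k/N\ge0$.

With new independent standard Gaussians $g_x,g'_x$, let

$$Y(u,v)=2b\big(X(u)+X'(v)\big)+b\sqrt{2/N}\sum_x(g_xu_x^2+g'_xv_x^2). \tag{2.9}$$

By Jensen's inequality, $\varphi_w(0)\le\mathbb E\log\sum_{|D|=k}e^Y$. The covariance of $Y$ is $2b^2N(R^2+S^2)$, where $R=u\cdot\bar u/N$ and $S=v\cdot\bar v/N$.

Fix $(\zeta,s)$. Splitting one interval $[s_{l-1},s_l]$ into two with the same $\zeta_l$ does not change (2.7). We may thus assume that $s_j=m$ for some $j$, at the price of allowing $\zeta_j=\zeta_{j+1}$. We choose the parameters as in Talagrand's bound for two coupled replicas [18]:

$$a_l=\frac{s_l+s_l\wedge m}2,\qquad a'_l=\frac{s_l-s_l\wedge m}2,\qquad \hat\zeta_l=\begin{cases}\zeta_l/2&[l\le j],\\ \zeta_l&[l>j].\end{cases}$$

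The sequence $\hat\zeta$ is strictly increasing, and $a,a'$ are non-decreasing. On $\{|D|=k\}$ we have $a_r=|u|^2/N$ and $a'_r=|v|^2/N$.

On the cascade with parameters $\hat\zeta$, take independent fields

$$y_x(\alpha)=2b\sum_lz_{x,\alpha|l}\sqrt{\Delta_la},\qquad y'_x(\alpha)=2b\sum_lz'_{x,\alpha|l}\sqrt{\Delta_la'}\qquad(x\in V),$$

$$y_0(\alpha)=b\sqrt{2N}\sum_lz_{0,\alpha|l}\sqrt{\Delta_l(a^2+a'^2)}.$$

Compare the two Gaussian processes

$$Y(u,v)+y_0(\alpha)\qquad\text{and}\qquad\sum_{x\in V}\big(y_x(\alpha)u_x+y'_x(\alpha)v_x\big).$$

If two leaves have their last common ancestor at depth $l$, the first covariance minus the second is

$$2b^2N\big((R-a_l)^2+(S-a'_l)^2\big)\ge0.$$

This difference vanishes on the diagonal. By (2.4), the expected logarithm of the partition function with weights $\omega_\alpha\mathbf 1\{|D|=k\}$ is no larger for the first process than for the second. For the second we drop the constraint $|D|=k$, after which the sum over spins factorizes. Using (2.8) on both sides, we obtain

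$$\varphi_w(0)+b^2N\sum_l\hat\zeta_l\Delta_l(a^2+a'^2)\le N\,T_{\hat\zeta}\log(2\cosh y+2\cosh y'), \tag{2.10}$$

where $y=2b\sum_lz_l\sqrt{\Delta_la}$ and $y'=2b\sum_lz'_l\sqrt{\Delta_la'}$.

Since $a_l^2+a_l'^2=(s_l^2+(s_l\wedge m)^2)/2$, we have $\hat\zeta_l\Delta_l(a^2+a'^2)=\zeta_l\Delta_l(s^2)/2$ for every $l$. On the right-hand side, put $y_\pm=(y\pm y')/2$, so that

$$\log(2\cosh y+2\cosh y')=\log2\cosh y_++\log2\cosh y_-.$$

At level $l$, the increments of $y_+$ and $y_-$ both have variance $b^2\Delta_ls$. They are independent for $l>j$ and identical for $l\le j$.

The levels $l>j$ therefore act on the two summands separately. They produce $2f_j$, where $f_j$ is the function arising in the recursion for the first term of (2.7). At each remaining level,

$$(\zeta_l/2)^{-1}\log\mathbb E_{z_l}e^{(\zeta_l/2)\,2f_l}=2f_{l-1}.$$

Thus (2.10) reads $\varphi_w(0)\le2N\mathcal P(\zeta,s)$, and we take the infimum. ∎

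From now on, we consider couplings

$$J_{x,y}=\mu+W_{x,y}\qquad(x<y). \tag{2.11}$$

The $W_{x,y}$ are i.i.d. with mean $0$ and variance $1$, and satisfy $\mathbb Ee^{sW_{x,y}}\le e^{K^2s^2/2}$ for all real $s$. The law of the couplings does not depend on $N$, and constants $C$ may depend on it. "With high probability" means with probability tending to $1$ as $N\to\infty$.

For $\kappa\ge0$, let

$$Z^{\rm SCA}=\sum_{\sigma,\tau}e^{2bB(\sigma,\tau)/\sqrt N-\kappa|D|},\qquad Z^{\rm rep}=\sum_{\sigma,\tau}e^{-b(H(\sigma)+H(\tau))/\sqrt N-\kappa|D|}.$$

The first is the normalizing constant of the stationary law of the SCA with $\beta=2b/\sqrt N$ and $q_x=\kappa/\beta$. The second describes two SK replicas with an attractive coupling.

**Theorem 2.4 (Free energy of the SCA).** *If $\mu=0$, then for all $b>0$ and $\kappa\ge0$ the following limits exist and coincide:*

$$\lim_{N\to\infty}\frac1N\mathbb E\log Z^{\rm SCA}=\lim_{N\to\infty}\frac1N\mathbb E\log Z^{\rm rep}.$$

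*In particular, the symmetric Little model ($\kappa=0$) has free energy $2F(b)$.*

*Proof.* We first reduce to Gaussian couplings by Lindeberg's method, as in [4, 5]. Let $L=\log\sum_ie^{\beta\ell_i(J)+c_i}$ be a finite log-sum in which the $\ell_i$ are linear forms in $(J_{x,y})_{x<y}$ with coefficients in $[-1,1]$. The third derivative of $L$ in one coupling is $\beta^3$ times a third central moment, so its absolute value is at most $8\beta^3$. Replacing the couplings one at a time gives

$$|\mathbb EL(J)-\mathbb EL(g)|\le CN^2\beta^3. \tag{2.12}$$

Both partition functions have this form with $\beta=2b/\sqrt N$, so the error is $O(\sqrt N)$.

Now let $J=g$, and let $\psi_\rho(k)=N^{-1}\varphi_w(\rho)$ for $w=\mathbf 1\{|D|=k\}$. Each exponent in (2.6) has variance at most $2b^2N$. Hence (2.5) gives, uniformly over weights of the form $w(D)=e^{Nh(|D|/N)}$,

$$\frac1N\varphi_w(\rho)=\max_k\{\psi_\rho(k)+h(k/N)\}+o(1). \tag{2.13}$$

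For $\kappa=0$, Theorems 2.2 and 2.3 and (2.13) yield

$$2\,\mathbb E\log\sum_\sigma e^{bX(\sigma)}-2b^2\le\mathbb E\log Z^{\rm SCA}\le2NF(b)+o(N),$$

which proves the claim in this case.

For $\kappa>0$, by Theorem 2.2 it suffices to show that $N^{-1}\varphi_w(0)$ and $N^{-1}\varphi_w(1)$ have the same limit when $w(D)=e^{-\kappa|D|}$. We use the two-component case of a theorem of Issa [14, Theorem 1.2], which reads as follows.

> Let a centred Gaussian field $Y$ have covariance $N\xi$, where $\xi$ is a convex polynomial in the $2\times2$ overlap matrix. Suppose that $\xi$ and a compactly supported single-site law $\nu$ are invariant under the exchange of the two components. Then $N^{-1}\mathbb E\log\int e^{Y-\frac12\operatorname{Var}Y}d\nu^{\otimes N}$ converges. The limit is given by a formula that involves $\xi$ only through its values on exchange-invariant matrices.

Define $Y$ by (2.9), now with correlation $\rho\in\{0,1\}$ for all the pairs, including $(g_x,g_x')$. By Jensen's inequality, the added diagonal term changes $\varphi_w(\rho)$ by at most $b^2$. The covariance of $Y$ is $N\xi_\rho$, where

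$$\xi_\rho=\frac{2b^2}{N^2}\Big((u\cdot\bar u)^2+(v\cdot\bar v)^2+\rho(u\cdot\bar v)^2+\rho(v\cdot\bar u)^2\Big).$$

The exchange of $\sigma$ and $\tau$ is the map $v\mapsto-v$. Both $\xi_0$ and $\xi_1$ are convex and invariant under it. They agree on invariant overlap matrices, for which $u\cdot\bar v=v\cdot\bar u=0$. Also, $\frac12\operatorname{Var}Y=N\theta(|D|/N)$ with $\theta(d)=b^2(d^2+(1-d)^2)$.

Apply Issa's theorem with $\nu\propto e^{-t\mathbf 1\{\sigma_x\ne\tau_x\}}$ on $\{-1,+1\}^2$, for $t\in\mathbb R$. By (2.13),

$$\Psi_\rho(t)=\max_k\{\psi_\rho(k)-\theta(k/N)-tk/N\}$$

has the same limit for $\rho=0$ and $\rho=1$. The convergence is locally uniform, because $\Psi_\rho$ is $1$-Lipschitz. Finally, $\theta$ is the maximum of its tangent lines, so

$$\max_k\{\psi_\rho(k)-\kappa k/N\}=\max_{d\in[0,1]}\big\{\Psi_\rho(\kappa-\theta'(d))+\theta(d)-d\theta'(d)\big\}.$$

Together with (2.13), this completes the proof. ∎

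The remaining results do not rely on [14]. Let

$$\delta_N=P_*-\frac1N\mathbb E\max_\sigma X(\sigma)$$

be the finite-size correction to the SK ground state energy. It tends to $0$, and it is non-negative by Theorem 2.3. Put $\eta_N=\delta_N+\sqrt{(\log N)/N}$ for Gaussian couplings, and $\eta_N=\delta_N+N^{-1/6}$ otherwise.

**Theorem 2.5 (The $\ell^\infty\to\ell^1$ norm).** *If $\mu=0$, then with high probability each of $M$, $M_0$ and $M_N$ is within $C\eta_NN^{3/2}$ of $P_*N^{3/2}$. In particular,*

$$N^{-3/2}\max_{\sigma,\tau}\sigma\cdot J\tau\longrightarrow2P_*\quad\text{in probability.}$$

*Proof.* For Gaussian couplings, each $M_k$ is $N$-Lipschitz. Theorem 2.3 and (2.5) give

$$(P_*-\delta_N)N^{3/2}=\mathbb EM_0=\mathbb EM_N\le\mathbb EM\le P_*N^{3/2}+CN\sqrt{\log N}.$$

For general couplings, each of the three maxima is within $\beta^{-1}N\log4$ of a function $\beta^{-1}L$ as in (2.12). Taking $\beta=N^{-1/3}$ shows that its mean differs from the Gaussian one by at most $CN^{4/3}$.

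Each maximum is $1$-Lipschitz in every single coupling, so its variance is at most $N^2$ by the Efron–Stein inequality. With high probability it is therefore within $N\sqrt{\log N}$ of its mean. ∎

We can now answer the question of the introduction. Although Theorem 2.5 concerns only the leading order of the energy, it leads to a statement about exact ground states.

**Theorem 2.6 (Vanishing pinning).** *If $\mu=0$, then with high probability*

$$|q_c|\le C\sqrt N\,\big(\eta_N\log(1/\eta_N)\big)^{1/3}. \tag{2.14}$$

*Hence $q_c/\lambda\to0$ in probability. For every fixed $c>0$, with high probability over $J$, the annealing of Proposition 2.1 converges to the uniform distribution on the ground states for all pinning parameters $q_x\ge c\lambda$.*

*Proof.* At most $(2eN/k)^k$ vectors $v\in\{0,\pm1\}^V$ have $|v|^2=k$. For each of them, $B(v,v)$ is a signed sum of at most $k^2/2$ couplings, so

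$$\mathbb P(-B(v,v)\ge t)\le e^{-t^2/(K^2k^2)}.$$

Take $t=Kk\sqrt{2k\log(2eN/k)}$. The union bound over all $v$ and $k$ gives a total probability of at most $\sum_{k=1}^N(k/(2eN))^k=O(1/N)$. By (2.3) and Theorem 2.5, with high probability, for all $1\le k\le N$,

$$\frac{M_k-M_0}k\le\min\Big\{K\sqrt{2k\log(2eN/k)},\ \frac{C\eta_NN^{3/2}}k\Big\}.$$

The first expression increases with $k$, and the second decreases. Use the first for $k\le N\eta_N^{2/3}(\log(1/\eta_N))^{-1/3}$ and the second otherwise. This gives the upper bound on $q_c$ in (2.14). For the lower bound,

$$q_c\ge(M_N-M_0)/N\ge-C\eta_N\sqrt N.$$

Finally, $\lambda/\sqrt N\to2$ in probability [2], and Proposition 2.1 applies. ∎

## 3 Benchmark problems

The instances of [10] without external fields are of two kinds.

1. *Spin glasses.* The couplings are standard Gaussian, or they equal $+1$ with probability $p$ and $-1$ otherwise.
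2. *Max-cut.* The couplings equal $-1$ with probability $p$ and $0$ otherwise.

The ratio $q_c/\lambda$ is unchanged when $J$ is multiplied by a positive constant. For fixed $p\in(0,1)$, all these instances are thus covered by (2.11). It remains to treat $\mu\ne0$, which is elementary.

**Proposition 3.1 (Biased couplings).** *With high probability, the following statements hold.*

1. *If $\mu<0$, then $\lambda/2-C\sqrt N\le q_c\le\lambda/2$. For any pinning parameters with average below $\lambda/2-C\sqrt N$, the probability that the annealing is at a ground state tends to $0$.*
2. *If $\mu>0$, then $q_c<0$, so the annealing converges to the ground states without pinning.*

*Proof.* With high probability $\|W\|\le3\sqrt N$ [2]. Writing $m(\sigma)=\sum_x\sigma_x$, we then have, uniformly in $\sigma$ and $\tau$,

$$2B(\sigma,\tau)=\mu\,m(\sigma)m(\tau)+O(N^{3/2}). \tag{3.1}$$

Let $\mu<0$. Then $\lambda=|\mu|N+O(\sqrt N)$ and $M_0\le CN^{3/2}$. For the all-plus configuration $\mathbf 1$, (3.1) gives

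$$B(\mathbf 1,-\mathbf 1)-M_0\ge N(\lambda/2-C\sqrt N).$$

Part 1 follows from (2.1), the bound $q_c\le\lambda/2$ and Proposition 2.1.

Let $\mu>0$, and let $(\sigma,\tau)$ maximize $B$. Comparison with $(\mathbf 1,\mathbf 1)$ gives $m(\sigma)m(\tau)\ge N^2-CN^{3/2}$. After reversing both configurations if necessary, each has $O(\sqrt N)$ negative spins.

With high probability, all row sums of $J$ exceed $\mu N/2$ and all entries are $O(\sqrt{\log N})$. So every cavity field of $\sigma$ and of $\tau$ is positive. Maximality in each argument forces $\sigma=\tau=\mathbf 1$. Thus $M_k<M_0$ for all $k\ge1$. ∎

**Table 1.** Critical pinning as $N\to\infty$, for fixed $p\in(0,1)$.

| Model | Critical pinning |
|---|---|
| Gaussian spin glass | $q_c/\lambda\to0$ |
| Bernoulli spin glass, $p=1/2$ | $q_c/\lambda\to0$ |
| Bernoulli spin glass, $p<1/2$ | $q_c/\lambda\to1/2$ |
| Bernoulli spin glass, $p>1/2$ | $q_c<0$ |
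| Max-cut | $q_c/\lambda\to1/2$ |

## 4 Discussion

The decomposition (2.2) shows where the bound $\lambda/2$ is wasteful. Letting a set $D$ of spins oscillate gains $-B(v,v)$, but it also removes these spins from $B(u,u)$. The eigenvalue bound counts the gain and ignores the loss. For centred couplings, Theorem 2.3 says that the loss cancels the gain to leading order, whatever the size of $D$.

In [10], lowering the pinning was proposed as a remedy for the poor performance of the SCA on mostly antiferromagnetic instances. By Proposition 3.1, on large instances of this kind the average pinning cannot be lowered by any fixed fraction without losing convergence, even if it varies from vertex to vertex. The room for improvement is in the centred spin glasses.

Even there, pinning cannot simply be removed. For Gaussian couplings and $N\ge3$, the map $J\mapsto-J$ exchanges $M_0$ and $M_N$. These two numbers are almost surely different, because $\sigma_x\sigma_y=-\tau_x\tau_y$ cannot hold on all three edges of a triangle. Hence $q_c>0$ with probability at least $1/2$, and on that event the unpinned annealing fails.

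We do not know the true order of $q_c$. Quantitative forms of the Parisi formula are studied in [1], and any bound on $\delta_N$ can be inserted in (2.14). For example, a bound $\delta_N=O(N^{-1/2})$ gives $q_c=O(N^{1/3}\sqrt{\log N})$ for Gaussian couplings.

## 5 Conclusion

The pinning needed for SCA annealing to reach the exact ground states is $o(\lambda)$ for centred spin glasses and $(1+o(1))\lambda/2$ under an antiferromagnetic bias. Under a ferromagnetic bias, none is needed. The centred case rests on a finite-volume comparison with a convex model. That comparison also identifies the free energy of the SCA, at all temperatures and pinning strengths on the SK scale, with that of two coupled SK replicas.

These results concern the limit of the annealing and give no bound on its running time. They also exclude deterministic external fields, and with them the traveling salesman instances of [10], because a field destroys the evenness of $Z_1$ in the proof of Theorem 2.2. Extending the decoupling to that case is a natural next problem.

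## References

[1] P. M. Aronow and P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model. arXiv:2609.09103.

[2] Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.* 16 (1988).

[3] R. Brunetti, G. Parisi and F. Ritort. Asymmetric Little spin-glass model. *Phys. Rev. B* 46 (1992).

[4] P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42 (2006).

[5] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[6] H.-B. Chen, F.-H. Ho and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[7] H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

[8] P. Dai Pra, B. Scoppola and E. Scoppola. Sampling from a Gibbs measure with pair interaction by means of PCA. *J. Stat. Phys.* 149 (2012).

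[9] B. H. Fukushima-Kimura, S. Handa, K. Kamakura, Y. Kamijima, K. Kawamura and A. Sakai. Mixing time and simulated annealing for the stochastic cellular automata. arXiv:2007.11287.

[10] B. H. Fukushima-Kimura, Y. Kamijima, K. Kawamura and A. Sakai. Stochastic optimization: Glauber dynamics versus stochastic cellular automata. arXiv:2211.06809.

[11] B. H. Fukushima-Kimura and A. Sakai. Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543.

[12] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233 (2003).

[13] F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.

[14] V. Issa. Existence and uniqueness of permutation-invariant optimizers for Parisi formula. arXiv:2407.13846.

[15] T. Okuyama, T. Sonobe, K. Kawarabayashi and M. Yamaoka. Binary optimization by momentum annealing. *Phys. Rev. E* 100 (2019).

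[16] D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.

[17] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48 (2014).

[18] M. Talagrand. The Parisi formula. *Ann. of Math.* 163 (2006).
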